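\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\tmix}[1]{t_{\mathrm{mix}}^{(#1)}}

\title{Deconvolution without separation on locally tree-like graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that on locally tree-like graphs, $\ell^1$-minimization recovers sparse signed sources from their heat flow at large times, with no separation between the sources. For the normalized Laplacian on a graph with degrees between $3$ and $d$ and girth above $2t+2$, recovering $J$ sources at time $t\ge1$ amplifies $\ell^1$ noise by at most $\exp(Ct^{1/3}\log^{2/3}(4J))$. When $J$ and $t/\log J$ are large, this is optimal up to the value of $C$, among all graphs of maximal degree $d$ and all decoders with the same guarantee for approximately sparse signals. We also find the optimal rate for $\ell^2$ noise on regular graphs of large girth. On random regular graphs, both bounds hold up to any fixed fraction of the corresponding mixing time and fail beyond it. The $\ell^1$ bound extends to time parameters that vary slowly across the graph.
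\end{abstract}

\maketitle

\section{Introduction}

Guarantees for resolving point sources by convex optimization usually require the sources to be further apart than the width of the blur \cite{CFG,BFG}. This can be relaxed for positive sources \cite{MC,SRR}, but in Euclidean space a cluster of sources with mixed signs can be almost invisible \cite{CFG}. For heat flow on a graph, $\ell^1$ recovery was proposed by Pena, Bresson and Vandergheynst \cite{PBV}, and Bodmann and May \cite{BM} proved guarantees for separated sources by constructing dual certificates. Their guarantees concern short times. For constant valency, their sufficient condition forces $t<1$ in the time scale used below, and in that range the heat semigroup has a well-conditioned inverse. The question that motivates \cite{BM} is whether sparsity overcomes the exponential instability of the backward heat equation. We answer it for locally tree-like graphs, where separation turns out to be unnecessary.

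Let $P$ be the transition matrix of the random walk on an edge-weighted graph with $N$ vertices. Let $\Delta=P-I$, and let $K_t=(e^{t\Delta})^{\top}$ be the heat flow acting on mass distributions. For constant valency, this is the semigroup of \cite{BM} after a rescaling of time. The goal is to estimate a real function $g$ from
$$
 f=K_tg+\omega ,
$$
where $\omega$ is noise. Since $P$ has trace zero, it has an eigenvalue that is not positive, so $K_t^{-1}$ has norm at least $e^t$.

\begin{definition}
For $s\in\{1,2\}$ and $\epsilon\ge0$, the program (LP$_s$) minimizes $\|\tilde g\|_1$ subject to $\|K_t\tilde g-f\|_s\le\epsilon$.
\end{definition}

The program of \cite{BM} is (LP$_2$). In (LP$_1$), noise is measured in total variation.

\begin{definition}\label{def:amp}
Let $\sigma_J(g)$ be the $\ell^1$-distance from $g$ to the functions supported in at most $J$ vertices. A decoder $(f,\epsilon)\mapsto\hat g$ has \emph{amplification $A$ in $\ell^s$}, at time $t$ and sparsity $J$, if
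\begin{equation}\label{eq:amp}
 \|\hat g-g\|_1\le4\sigma_J(g)+A\epsilon
\end{equation}
for all $g$, all $\epsilon$ and all $\omega$ with $\|\omega\|_s\le\epsilon$. For (LP$_s$) we require this of every minimizer.
\end{definition}

We summarize the results for unweighted graphs with degrees between $3$ and $d$. Assume that the number of non-backtracking walks of a given length between two given vertices stays bounded up to length $\lceil t\rceil$, as it does when the girth exceeds $2t+2$.

\begin{enumerate}
\item For $t\ge1$, (LP$_1$) has amplification
$$
 \exp\bigl(Ct^{1/3}\log^{2/3}(4J)\bigr),
$$
whatever the positions and signs of the sources (Theorem~\ref{thm:l1}). If $J\ge d^5$ and $t\ge C\log J$, then no decoder on any graph of maximal degree $d$ improves on this by more than the value of $C$ (Theorem~\ref{thm:lower1}). In contrast, on graphs of polynomial growth the amplification is exponential in $t$ once $J$ exceeds a constant (Proposition~\ref{prop:poly}).

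\item On $d$-regular graphs, with $\lambda_*=1-2\sqrt{d-1}/d$ and in the same range of $J$ and $t$, both (LP$_2$) and the best decoder have amplification
$$
 e^{\lambda_*t}\,(t/\log J)^{\Theta(\log J)}
$$
in $\ell^2$ (Theorems~\ref{thm:l2} and~\ref{thm:lower2}). A single heat kernel has $\ell^2$-norm $O(\sqrt t\,e^{-\lambda_*t})$, so relative to the signal the loss is polynomial in $t$ for fixed $J$.

\item On a random $d$-regular graph, there is a sharp threshold at the $\ell^s$ mixing time. Before it, (LP$_s$) recovers any $N^{o(1)}$ sources with relative amplification $N^{o(1)}$. After it, relative noise $N^{-c}$ makes any two point sources indistinguishable (Theorem~\ref{thm:random}).
\end{enumerate}

The $\ell^1$ results cover weighted graphs as well. They also determine how many random walkers one must observe to estimate their initial distribution at a vertex (Corollary~\ref{cor:samples}). The upper bound extends to the spatially dependent time parameters introduced in \cite{BM}, provided these vary slowly (Theorem~\ref{thm:vary}). We have not tried to obtain good numerical constants.

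The reason for the improved stability can be seen on the covering tree. If the tree branches everywhere, then $P$ has bounded eigenfunctions for all $z$ in an open subset of the complex plane. This set surrounds the $\ell^2$ spectrum and reaches the point $z=1$. Pairing a signal with these eigenfunctions gives a holomorphic function of $z$ that is controlled by the $\ell^1$-norm. Heat flow hardly damps this function near $z=1$, and analytic continuation carries the information to the rest of the spectrum. A signal therefore cannot hide a large entry in the high frequencies without having a large $\ell^1$-norm.

Several ingredients come from earlier work. The exponents $1/3$ and $2/3$ appear in noisy population recovery on the Boolean cube, in the work of Polyanskiy, Suresh and Wu \cite{PSW} and of De, O'Donnell and Servedio \cite{DOS}; see also \cite{MS}. We follow them in continuing a function from a short arc, in the manner of Borwein and Erd\'elyi \cite{BE}, and in using the Wiener algebra for lower bounds. On regular trees, bounded eigenfunctions with complex eigenvalues are classical \cite{FTN}. Kernels on the tree have been transferred to finite regular graphs to study eigenvectors \cite{BL} and mixing \cite{LS,LP}. Our construction needs no symmetry, and it gives the decay rate required to reach the mixing time. The related problem of testing between two given initial distributions is treated in \cite{BK}.

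Section~\ref{sec:prelim} collects definitions, and Section~\ref{sec:eigen} constructs the eigenfunctions. The recovery guarantees are proved in Section~\ref{sec:noisy} and the lower bounds in Section~\ref{sec:limits}. Section~\ref{sec:random} treats random graphs, and Section~\ref{sec:general} treats varying time parameters.

\section{Preliminaries}\label{sec:prelim}

Throughout, $G=(V,E,b)$ is a finite, connected, simple graph with $N\ge2$ vertices and symmetric weights $b$ that are positive exactly on the edges. We set $\val(x)=\sum_yb(x,y)$ and $P(x,y)=b(x,y)/\val(x)$. Norms refer to counting measure. The pairing $\langle w,u\rangle=\sum_xw(x)u(x)$ is bilinear, so $\langle K_tw,u\rangle=\langle w,e^{t\Delta}u\rangle$. The operator $K_t^{-1}$ has norm at most $e^{2t}$ on $\ell^1$, and also on $\ell^2$ if the valency is constant.

\begin{definition}
The graph is \emph{branching}, with parameters $0<p_-\le p_+<1/2$ and $\Lambda\ge1$, if $p_-\le P(x,y)\le p_+$ for all adjacent $x,y$, and $\val(x)\le\Lambda\val(y)$ for all $x,y\in V$. We write
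$$
 \nu=1-2p_-,\qquad\rho=2\sqrt{p_+(1-p_+)},\qquad r_\pm=\frac{p_\pm}{1-p_\pm}.
$$
\end{definition}

An unweighted graph with degrees between $3$ and $d$ is branching, with $\nu=(d-2)/d$. Regular graphs are always understood to be unweighted and of degree $d\ge3$. For them we take $p_\pm=1/d$ and write $q=d-1$, so that $\rho=2\sqrt q/d$ and $\lambda_*=1-\rho$.

\begin{definition}
For an integer $R\ge1$, let $M(R)$ be the maximum, over $x,y\in V$ and $0\le k\le R$, of the number of non-backtracking walks of length $k$ from $x$ to $y$.
\end{definition}

If the girth exceeds $2R$, then $M(R)=1$. We fix a number $\gamma\in(0,1)$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $p_\pm$, $\Lambda$ and $\gamma$.

The next lemma is the usual relation between recovery and null space properties \cite{FR}. It holds for any matrix in place of $K_t$.

\begin{lemma}\label{lem:nsp}
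\begin{enumerate}
\item[(i)] If $\|w\|_\infty\le\|w\|_1/(4J)+B\|K_tw\|_s$ for all $w$, then {\rm(LP$_s$)} has amplification $8JB$.
\item[(ii)] If some decoder has amplification $A$ in $\ell^s$, then for all $w$,
$$A\|K_tw\|_s\ge\|w\|_1-4\sigma_J(w).$$
The same follows if {\rm(LP$_s$)} satisfies \eqref{eq:amp} just for $J$-sparse $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $w=\hat g-g$, and let $S$ carry the $J$ entries of $g$ of largest modulus. From $\|\hat g\|_1\le\|g\|_1$ we get $\|w\chi_{S^c}\|_1\le\|w\chi_S\|_1+2\sigma_J(g)$. Since $\|K_tw\|_s\le2\epsilon$,
$$
 \|w\|_1\le2J\|w\|_\infty+2\sigma_J(g)\le\tfrac12\|w\|_1+4JB\epsilon+2\sigma_J(g).
$$

(ii) Take $\epsilon=\|K_tw\|_s$. The observation $f=0$ is consistent with $g=w$ and with $g=-w$, and the error is at least $\|w\|_1$ in one of these cases. For the last claim, let $S$ carry the $J$ largest entries of $w$, and take $g=w\chi_S$ and $f=K_tg$. Then $-w\chi_{S^c}$ is feasible, so $\|\hat g\|_1\le\sigma_J(w)$ and the error is at least $\|w\|_1-2\sigma_J(w)$.
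\end{proof}

\section{Bounded Eigenfunctions on the Covering Tree}\label{sec:eigen}

Let $G$ be branching and $v\in V$. Let $\pi:\TT\to G$ be the universal cover, with a root $o$ above $v$. We lift the weights to $\TT$ and keep the symbols $P$ and $\Delta$. For $x\in\TT$, let $|x|$ be the distance to $o$. For $x\ne o$, let $x^-$ be the parent of $x$ and put
$$
 r_x=\frac{P(x,x^-)}{1-P(x,x^-)}\in[r_-,r_+].
$$
We set $r_o=0$. For a complex number $z$ we always write $\lambda=1-z$.

If an eigenfunction takes equal values on the children of each vertex, then it satisfies a three-term recurrence along every ray. The coefficients depend on the ray in an arbitrary way, so we need estimates that are uniform in them. Let $\nu'=(1+\gamma/2)\nu$.

\begin{lemma}\label{lem:ray}
Let $r_n\in[r_-,r_+]$, $u_0=0$, $u_1=1$ and $u_{n+1}=(1+r_n)zu_n-r_nu_{n-1}$ for $n\ge1$.
\begin{enumerate}
\item[(i)] Each compact interval $I\subset(-1,1)$ has a convex open neighborhood in the unit disc on which $|u_n|\le Ce^{-cn}$. The neighborhood and the constants depend only on $I$ and $r_\pm$.
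\item[(ii)] If $a>0$ is small enough and $|\lambda|^2\le a\Re\lambda$, then $|u_n|\le C\exp(-n\Re\lambda/\nu')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $z=\cos\theta$ and $\xi_n=(u_n\sin\theta,\ u_{n+1}-zu_n)^\top$. The recurrence becomes
$$
 \xi_n=\begin{pmatrix}1&0\\0&r_n\end{pmatrix}
 \begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}\xi_{n-1}.
$$
For $z\in I$, each step is a contraction of $\mathbb C^2$. It preserves the norm of a vector only if the rotated vector lies on the first axis. As $\sin\theta\ne0$, this cannot happen twice in a row for a nonzero vector. By compactness, the product of two consecutive steps has norm at most $1-c$. By continuity this remains true, with a smaller $c$, for complex $z$ near $I$, where $|\sin\theta|$ is also bounded below.

(ii) Note that $|\lambda|\le a$. Define
$$
 s_0=\frac\lambda\nu,\quad s_n=(1+r_n)\lambda+\frac{r_ns_{n-1}}{1-s_{n-1}},\qquad
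 \tau_0=\frac1\nu,\quad\tau_n=1+r_n+r_n\tau_{n-1}.
$$
Since $1/\nu=(1+r_-)/(1-r_-)$, induction gives $\tau_n\ge1/\nu$. Let $r'=(1+r_+)/2$ and $C_0=2/(1-r')$, and take $a$ so small that $r_+\le r'(1-C_0a)$. Then induction gives $|s_n|\le C_0|\lambda|$. The identity
$$
 s_n-\lambda\tau_n=r_n(s_{n-1}-\lambda\tau_{n-1})+\frac{r_ns_{n-1}^2}{1-s_{n-1}}
$$
now shows that $|s_n-\lambda\tau_n|\le C|\lambda|^2$. With $\kappa=\Re\lambda/\nu'$ and $a$ small, it follows that
$$
 |1-s_n|\le\exp\bigl(-\Re s_n+\tfrac12|s_n|^2\bigr)\le\exp\bigl(-(\nu^{-1}-Ca)\Re\lambda\bigr)\le e^{-\kappa}.
$$
We have $1-s_n=(1+r_n)z-r_n/(1-s_{n-1})$. Hence $y_n=u_{n+1}-(1-s_n)u_n$ satisfies $y_0=1$ and $y_n=r_ny_{n-1}/(1-s_{n-1})$. Thus $|y_n|\le(r')^n$ and
$$
 |u_n|\le\sum_{j<n}(r')^je^{-\kappa(n-1-j)}\le Ce^{-\kappa n},
$$
provided $a$ is so small that $r'e^{\kappa}\le(1+r')/2$.
\end{proof}

On an irregular tree there is no spherical transform that expresses $\delta_o$ through eigenfunctions. We obtain such a formula by correcting the Green function with a term that is polynomial in the spectral parameter.

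\begin{proposition}\label{prop:eigen}
There exist
\begin{itemize}
\item a bounded connected open set $\Omega\subset\mathbb C$ containing $[-\rho,\rho]$,
\item a smooth closed curve $\Gamma\subset\Omega\cap\{|z|<1\}$ winding once around $[-\rho,\rho]$,
\item a disc $D=\{z:|\lambda|^2<a\Re\lambda\}\subset\Omega$,
\end{itemize}
all depending only on $p_\pm$ and $\gamma$, with the following property. For $\zeta\in\Gamma$ and $z\in\mathbb C$ there are functions $\psi_{\zeta,z}$ on $\TT$, whose values are polynomials in $z$ and continuous in $\zeta$, such that
\begin{enumerate}
\item[(i)] $P\psi_{\zeta,z}=z\psi_{\zeta,z}$;
\item[(ii)] $|\psi_{\zeta,z}(x)|\le Ce^{-\kappa(z)|x|}$ for $z\in\Omega\cup\overline D$, where $\kappa(z)=\Re\lambda/\nu'$ on $\overline D$ and $\kappa(z)=c$ on $\Omega\setminus\overline D$;
\item[(iii)] $\frac1{2\pi i}\oint_\Gamma e^{\tau(\zeta-1)}\psi_{\zeta,\zeta}\,d\zeta=e^{\tau\Delta}\delta_o$ pointwise, for each $\tau\in\mathbb R$.
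\end{enumerate}
If $G$ is regular, then $\psi_{\zeta,z}(x)$ depends on $x$ only through $|x|$.
\end{proposition}

\begin{proof}
The operator $P$ is self-adjoint on $\ell^2(\TT,\val)$, and the function $\phi(x)=r_+^{|x|/2}$ satisfies $P\phi\le\rho\phi$. By the Schur test, the spectrum of $P$ lies in $[-\rho,\rho]$. Let $\Omega_0$ be the neighborhood of this interval from Lemma~\ref{lem:ray}(i). Choose $\Gamma\subset\Omega_0$ at distance $\ell>0$ from the interval, and put $\Phi_\zeta=(\zeta-P)^{-1}\delta_o$.

We bound $\Phi_\zeta$ by the argument of Combes and Thomas \cite{CT}. Define $\kappa_0$ by $e^{\kappa_0}-1=\ell/2$, and let $W$ be multiplication by $e^{\kappa_0\min(|x|,n)}$. The entries of $WPW^{-1}-P$ are dominated by those of $(\ell/2)P$. Hence $W\Phi_\zeta=(\zeta-WPW^{-1})^{-1}\delta_o$ has weighted norm at most $(2/\ell)\val(o)^{1/2}$. Letting $n\to\infty$ gives
\begin{equation}\label{eq:green}
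 |\Phi_\zeta(x)|\le(2/\ell)\sqrt\Lambda\,e^{-\kappa_0|x|}.
\end{equation}
Choose $a<1-\rho$ as in Lemma~\ref{lem:ray}(ii), and so small that $a/\nu'\le\kappa_0/2$. Let $\Omega_1$ be the neighborhood of $[-\rho,1-a/2]$ from Lemma~\ref{lem:ray}(i), and set $\Omega=\Omega_0\cup\Omega_1\cup D$. On $\Omega\setminus\overline D$, let $\kappa$ be the minimum of $\kappa_0/2$ and the decay rates for $\Omega_0$ and $\Omega_1$.

For a function $h$ on $\TT$, define $u=B_zh$ by $u(o)=0$ and
$$
 u(y)=(1+r_x)\bigl(zu(x)+h(x)\bigr)-r_xu(x^-)\quad\text{for each child $y$ of $x$},
$$
where the last term is absent for $x=o$. Then $(P-z)B_zh=h$. Set
$$
 \psi_{\zeta,z}=\Phi_\zeta+B_z\bigl(\delta_o+(z-\zeta)\Phi_\zeta\bigr).
$$
Its values are polynomials in $z$, and it is radial if $G$ is regular. Property (i) follows from $(P-z)\Phi_\zeta=(\zeta-z)\Phi_\zeta-\delta_o$.

Let $o=x_0,\dots,x_n=x$ be a geodesic. By linearity, $B_zh(x)$ is the sum over $j<n$ of $(1+r_{x_j})h(x_j)$ times the term $u_{n-j}$ of a sequence as in Lemma~\ref{lem:ray}. Therefore
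$$
 |B_zh(x)|\le C\sum_{j<n}e^{-\kappa(z)(n-j)}|h(x_j)|.
$$
Together with \eqref{eq:green} and $\kappa(z)\le\kappa_0/2$, this proves (ii).

Finally, $\psi_{\zeta,\zeta}=\Phi_\zeta+B_\zeta\delta_o$. The second term has values that are polynomials in $\zeta$, so it does not contribute to the integral in (iii). The first term contributes $e^{\tau\Delta}\delta_o$ by Cauchy's formula.
\end{proof}

We now return to the finite graph. For a summable function $u$ on $\TT$, let $\pi_*u(y)=\sum_{\pi(x)=y}u(x)$. Since $\pi$ is a covering, $P\pi_*=\pi_*P$. The points above $y$ with $|x|=k$ correspond to the non-backtracking walks of length $k$ from $v$ to $y$. Given $R$, we write $M=M(R)$ and
$$
 \Psi_{\zeta,z}=\pi_*\bigl(\psi_{\zeta,z}\chi_{\{|x|<R\}}\bigr).
$$
Proposition~\ref{prop:eigen} gives
\begin{equation}\label{eq:Psi}
 \|\Psi_{\zeta,z}\|_\infty\le\frac{CM}{\kappa(z)}
 \qquad\text{and}\qquad
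 \frac1{2\pi i}\oint_\Gamma\Psi_{\zeta,\zeta}\,d\zeta=\delta_v .
\end{equation}

\begin{lemma}\label{lem:project}
Let $\Re\lambda>0$, and let $\beta$ be the maximum of $|\psi_{\zeta,z}(x)|$ over $|x|\in\{R-1,R\}$. Then for all $t\ge0$,
$$
 \|e^{t\Delta}\Psi_{\zeta,z}-e^{-\lambda t}\Psi_{\zeta,z}\|_\infty\le\frac{2M\beta}{\Re\lambda}.
$$
In particular, if $\|w\|_1=1$, then
\begin{equation}\label{eq:pair}
 |\langle w,\Psi_{\zeta,z}\rangle|\le e^{t\Re\lambda}\Bigl(|\langle K_tw,\Psi_{\zeta,z}\rangle|+\frac{2M\beta}{\Re\lambda}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The function $(P-z)(\psi_{\zeta,z}\chi_{\{|x|<R\}})$ is bounded by $\beta$ and vanishes unless $|x|\in\{R-1,R\}$. Thus $\|(P-z)\Psi_{\zeta,z}\|_\infty\le2M\beta$. The difference to be estimated equals
$$
 \int_0^te^{-\lambda\tau}e^{(t-\tau)\Delta}(P-z)\Psi_{\zeta,z}\,d\tau ,
$$
and the semigroup is contractive on $\ell^\infty$.
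\end{proof}

The last ingredient is a quantitative form of analytic continuation.

\begin{lemma}\label{lem:continue}
Let $F$ be entire with $|F|\le1$ on $\Omega$, and let $0<\vartheta\le1$.
\begin{enumerate}
\item[(i)] If $0<\delta\le a/2$ and $|F|\le\vartheta$ on $\{z\in\partial D:\delta\le\Re\lambda\le2\delta\}$, then $|F|\le\vartheta^{c\sqrt\delta}$ on $\Gamma$.
\item[(ii)] If $\delta>0$ is small enough and $|F|\le\vartheta$ on $[\rho-\delta,\rho]$, then $|F|\le\vartheta^{c/\log(1/\delta)}$ on $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a fixed closed disc $D'\subset\Omega$, the three circles theorem along finitely many chains of discs gives $\max_\Gamma|F|\le(\max_{D'}|F|)^{c}$. So it suffices to prove each bound on one fixed disc.

(i) On $\partial D$ we have $\lambda=\frac a2(1-e^{i\theta})$ and $\Re\lambda=a\sin^2(\theta/2)$. The given set therefore has angular measure at least $c\sqrt\delta$. The subharmonic function $\log|F|$ is at most $\log\vartheta$ there, and at most $0$ on the rest of $\partial D$. The claim follows because the Poisson kernel is bounded below on the concentric disc of half the radius.

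(ii) Fix $\ell>0$ with $\{|z-\rho|\le2\ell\}\subset\Omega$. Let $Q$ be the Green function of the complement of $[\rho-\delta,\rho]$ with pole at infinity. For $\ell\le|z-\rho|\le2\ell$ we have $Q(z)=\log(4|z-\rho|/\delta)+O(\delta)$. Let $Q_0$ be the minimum of $Q$ on $|z-\rho|=2\ell$. The maximum principle in the slit disc gives $\log|F|\le(1-Q/Q_0)\log\vartheta$. On $|z-\rho|=\ell$, we have $1-Q/Q_0\ge c/\log(1/\delta)$.
\end{proof}

\section{Recovery with Noisy Measurements}\label{sec:noisy}

\subsection{Noise in total variation}

We can now prove the main result.

\begin{theorem}\label{thm:l1}
Let $G$ be branching, $t\ge1$, $R=\lceil(1+\gamma)\nu t\rceil$ and $M=M(R)$. For $0<\eta\le1/4$ and every function $w$ on $V$,
\begin{equation}\label{eq:main}
 \|w\|_\infty\le\eta\|w\|_1+\exp\bigl(Ct^{1/3}\log^{2/3}(M/\eta)\bigr)\|K_tw\|_1 .
\end{equation}
For every $J\ge1$, {\rm(LP$_1$)} has amplification $\exp\bigl(Ct^{1/3}\log^{2/3}(4JM)\bigr)$.
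\end{theorem}

\begin{proof}
Let $\|w\|_1=1$ and $v\in V$. For $\zeta\in\Gamma$ define the polynomial
\begin{equation}\label{eq:F}
 F_\zeta(z)=\frac{\lambda^2}{C_1M}\langle w,\Psi_{\zeta,z}\rangle .
\end{equation}
The ratio $|\lambda|^2/\kappa(z)$ is bounded on $\Omega$. So by \eqref{eq:Psi}, $|F_\zeta|\le1$ on $\Omega$ if $C_1$ is large. Next, $R/\nu'\ge(1+\gamma/3)t$. After increasing $C_1$, inequality \eqref{eq:pair} and Proposition~\ref{prop:eigen}(ii) give
\begin{equation}\label{eq:Fsmall}
 |F_\zeta(z)|\le e^{t\Re\lambda}\|K_tw\|_1+e^{-\gamma t\Re\lambda/3},\qquad z\in\overline D .
\end{equation}

Put $L=\log(M/\eta)\ge1$ and $X=C_2t^{1/3}L^{2/3}$, with $C_2$ large. If $X>at/2$, then $1\le e^{2t}\|K_tw\|_1\le e^{4X/a}\|K_tw\|_1$, which implies \eqref{eq:main}. If $\|K_tw\|_1>e^{-3X}$, then \eqref{eq:main} is again immediate.

In the remaining case, let $\delta=X/t\le a/2$. For $z\in\partial D$ with $\delta\le\Re\lambda\le2\delta$, \eqref{eq:Fsmall} gives
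$$
 |F_\zeta(z)|\le e^{-X}+e^{-\gamma X/3}\le e^{-\gamma X/6}.
$$
By Lemma~\ref{lem:continue}(i),
\begin{equation}\label{eq:FGamma}
 |F_\zeta(\zeta)|\le\exp\bigl(-cX^{3/2}t^{-1/2}\bigr)=\exp\bigl(-cC_2^{3/2}L\bigr),\qquad\zeta\in\Gamma .
\end{equation}
Since $|1-\zeta|$ is bounded below on $\Gamma$, the integral formula in \eqref{eq:Psi} yields
\begin{equation}\label{eq:point}
 |w(v)|\le CM\max_{\zeta\in\Gamma}|F_\zeta(\zeta)| .
\end{equation}
For large $C_2$ the right-hand side is at most $Me^{-L}=\eta$. This proves \eqref{eq:main}.

Now take $\eta=1/(4J)$. If $L\le t$, we apply Lemma~\ref{lem:nsp}(i) and absorb the factor $8J\le2e^L$ into the exponential. If $L>t$, we use $\|\hat g-g\|_1\le2e^{2t}\epsilon$.
\end{proof}

Inequality \eqref{eq:main} can be restated in terms of approximate dual certificates.

\begin{corollary}\label{cor:cert}
In the setting of Theorem~\ref{thm:l1}, for each $v\in V$ there is a real function $u_v$ with
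$$
 \|e^{t\Delta}u_v-\delta_v\|_\infty\le\eta,\qquad\|u_v\|_\infty\le\exp\bigl(Ct^{1/3}\log^{2/3}(M/\eta)\bigr).
$$
\end{corollary}

\begin{proof}
Let $B$ be the exponential factor in \eqref{eq:main}. The functional $(w,K_tw)\mapsto w(v)$ has norm at most one with respect to the norm $\eta\|w\|_1+B\|w'\|_1$ on pairs $(w,w')$. By the Hahn--Banach theorem, $w(v)=\langle w,h\rangle+\langle K_tw,u_v\rangle$ for all $w$, where $\|h\|_\infty\le\eta$ and $\|u_v\|_\infty\le B$.
\end{proof}

\subsection{Euclidean noise}

Let $G$ be $d$-regular. The radial eigenfunction on $\TT$ with eigenvalue $z$ and value one at the root is $x\mapsto\varphi_{|x|}(z)$, where $\varphi_0=1$, $\varphi_1=z$ and $q\varphi_{k+1}=dz\varphi_k-\varphi_{k-1}$. In terms of Chebyshev polynomials,
$$
 \varphi_k(z)=q^{-k/2}\Bigl(\frac2d\,T_k(z/\rho)+\frac{d-2}d\,U_k(z/\rho)\Bigr).
$$
Hence, for $\theta\ge0$ and real $z$,
\begin{equation}\label{eq:sph}
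 |\varphi_k(z)|\le(k+1)q^{-k/2}e^{\theta k}\quad\text{if }|z|\le\rho\cosh\theta .
\end{equation}
For $\ell^2$ noise the useful eigenvalues lie near $\rho$. This is an interior point of $\Omega$, which leads to a smaller loss.

\begin{theorem}\label{thm:l2}
Let $G$ be $d$-regular, $t\ge1$, $R=\lceil2(1+\gamma)\lambda_*t/\log q\rceil$ and $M=M(R)$. For $J\ge1$ and $L=\log(4JM)$, {\rm(LP$_2$)} has amplification $e^{\lambda_*t}(2+t/L)^{CL}$.
\end{theorem}

\begin{proof}
Since $8J\le2e^L$, it suffices to verify the hypothesis of Lemma~\ref{lem:nsp}(i) with $B$ of the stated form. We choose a large constant $C_2$ and then a larger constant $C_3$. If $t\le C_3L$, we use $\|w\|_\infty\le e^{2t}\|K_tw\|_2$. Otherwise let $\delta=L/t<1/C_3$.

Let $\|w\|_1=1$ and $v\in V$, and define $F_\zeta$ by \eqref{eq:F} with the present $R$. Again $|F_\zeta|\le1$ on $\Omega$. We have $\psi_{\zeta,z}(x)=\psi_{\zeta,z}(o)\varphi_{|x|}(z)$, and for $k\le R$,
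$$
 \|\pi_*\chi_{\{|x|=k\}}\|_2^2\le2Mq^k .
$$
For $z\in[\rho-\delta,\rho]$, \eqref{eq:sph} therefore gives $\|\Psi_{\zeta,z}\|_2\le C\sqrt MR^2$. It also gives $\beta\le CRq^{-R/2}\le CRe^{-(1+\gamma)\lambda_*t}$ in Lemma~\ref{lem:project}. As $\lambda_*\le\lambda\le\lambda_*+L/t$, inequality \eqref{eq:pair} implies
$$
 |F_\zeta(z)|\le Ct^2e^L\bigl(e^{\lambda_*t}\|K_tw\|_2+e^{-\gamma\lambda_*t}\bigr).
$$
For large $C_3$, each of $2C$, $t=L/\delta$ and $e^L$ is at most $\delta^{-L}$, and $e^{-\gamma\lambda_*t}=(e^{-\gamma\lambda_*/\delta})^L\le\delta^{C_2L}$.

Suppose that $e^{\lambda_*t}\|K_tw\|_2\le\delta^{C_2L}$. Then $|F_\zeta|\le\delta^{(C_2-4)L}$ on $[\rho-\delta,\rho]$. Lemma~\ref{lem:continue}(ii) and \eqref{eq:point} give
$$
 |w(v)|\le CMe^{-c(C_2-4)L}\le\frac1{4J}.
$$
In the opposite case, $|w(v)|\le1\le e^{\lambda_*t}\delta^{-C_2L}\|K_tw\|_2$. So we can take $B=e^{\lambda_*t}\delta^{-C_2L}$.
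\end{proof}

\section{Limits of Recovery}\label{sec:limits}

We first construct, on an arbitrary graph, a signal that is concentrated near one vertex and is almost erased by the heat flow.

\begin{lemma}\label{lem:hidden}
There are absolute constants $C,c>0$ with the following property. For any $G$, any $v\in V$, any integer $m\ge1$ and any $t\ge Cm$, there is a real function $w=w_0+w_1$ such that $w_0$ is supported within distance $m+3$ of $v$ and
$$
 w_0(v)\ge1,\qquad\|w_0\|_1\le3^{m+3},\qquad\|w_1\|_1\le\tfrac18,\qquad\|K_tw\|_1\le\exp(-ct^{1/3}m^{2/3}).
$$
\end{lemma}

\begin{proof}
For $H$ holomorphic near the closed unit disc, let $\|H\|_W$ be the sum of the moduli of its Taylor coefficients. Then $\|H(P^\top)\delta_v\|_1\le\|H\|_W$. Put
$$
 \delta=(m/t)^{1/3},\qquad X=t\delta^2=m/\delta=t^{1/3}m^{2/3},\qquad\mu=m/50,\qquad\xi=1+\delta-z,
$$
and define
$$
 F(z)=\xi^{m+3}e^{-\mu/\xi}\sum_{k=0}^m\frac{(\mu/\xi)^k}{k!}=\xi^{m+3}-F_1(z),
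 \qquad
 F_1(z)=\frac{\mu^{m+1}}{m!}\int_0^1\xi^2e^{-\tau\mu/\xi}\tau^m\,d\tau .
$$
The second expression for $F$ is Taylor's formula. Let
$$
 w=F(P^\top)\delta_v,\qquad w_0=(1+\delta-P^\top)^{m+3}\delta_v,\qquad w_1=-F_1(P^\top)\delta_v .
$$
The support and the norm of $w_0$ are as claimed. The spectral measure of $P$ at $v$ is a probability measure on $[-1,1]$ with mean $P(v,v)=0$. Jensen's inequality therefore gives $w_0(v)\ge1$.

On the closed unit disc, $\Re\xi>0$ and $|\xi|\le3$. So $\xi^2e^{-\tau\mu/\xi}$ is bounded by $9$ there, and its derivative by $6+\mu$. By the Cauchy--Schwarz inequality and Parseval's identity,
$$
 \|F_1\|_W\le|F_1(0)|+2\max_{|z|=1}|F_1'(z)|\le(21+2\mu)\frac{\mu^{m+1}}{(m+1)!}
 \le\Bigl(21+\frac m{25}\Bigr)\Bigl(\frac e{50}\Bigr)^{m+1}\le\frac18 .
$$

It remains to bound $\|H\|_W$ for $H(z)=e^{t(z-1)}F(z)$. We may assume $1/t\le\delta/2$. On the circle $z=(1+1/t)e^{i\theta}$ we have $\Re\xi\ge\delta/2$ and $|\xi|\le4$, and hence
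$$
 |F(z)|\le4^{m+3}e^\mu\exp\Bigl(-\frac{\mu\delta}{2|\xi|^2}\Bigr),\qquad
 |e^{t(z-1)}|\le\exp\Bigl(1-\frac t2|1-e^{i\theta}|^2\Bigr).
$$
If $|1-e^{i\theta}|\le\delta$, then $|\xi|\le3\delta$, and the first estimate supplies a factor $e^{-X/900}$. Otherwise the second estimate supplies a factor $e^{-X/2}$. Cauchy's estimates now give
$$
 \|H\|_W\le(t+1)4^{m+3}e^{\mu+1}e^{-X/900}.
$$
Since $t\le X^3$ and $X/m=(t/m)^{1/3}$, this is at most $e^{-X/1000}$ when $t/m$ is large.
\end{proof}

\begin{theorem}\label{thm:lower1}
For each $d\ge2$ there are $C,c>0$ with the following property. Let $G$ be any edge-weighted graph with degrees at most $d$, let $J\ge d^5$ and $t\ge C\log J$. If a decoder has amplification $A$ in $\ell^1$, then
$$
 A\ge\exp\bigl(ct^{1/3}\log^{2/3}J\bigr).
$$
For {\rm(LP$_1$)}, this holds even if \eqref{eq:amp} is required only for $J$-sparse signals.
\end{theorem}

\begin{proof}
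Take $m=\lfloor\log_dJ\rfloor-4\ge\frac16\log_dJ$ in Lemma~\ref{lem:hidden}. The support of $w_0$ has at most $d^{m+4}\le J$ points. Thus $\sigma_J(w)\le1/8$, while $\|w\|_1\ge7/8$. Lemma~\ref{lem:nsp}(ii) gives $A\|K_tw\|_1\ge3/8$.
\end{proof}

The same rate governs a statistical version of the problem. The passage to this version follows \cite{PSW,DOS}.

\begin{corollary}\label{cor:samples}
Let $n(t,\eta)$ be the least number of independent samples from $K_tg$ that suffices to estimate $g(v)$ to within $\eta$ with probability at least $3/4$, for every probability vector $g$. In the setting of Theorem~\ref{thm:l1},
$$
 \log n(t,\eta)\le Ct^{1/3}\log^{2/3}(M/\eta).
$$
On every graph, for $\eta\le3^{-6}$ and $t\ge C\log(1/\eta)$, we have $\log n(t,\eta)\ge ct^{1/3}\log^{2/3}(1/\eta)$, with absolute constants.
\end{corollary}

\begin{proof}
For the upper bound, take $u_v$ from Corollary~\ref{cor:cert} with $\eta/2$ in place of $\eta$, and average it over the samples. The bias is at most $\eta/2$. By Chebyshev's inequality, $\lceil16\|u_v\|_\infty^2/\eta^2\rceil$ samples suffice. The factor $\eta^{-2}$ is absorbed into the stated bound when $t\ge\log(1/\eta)$. \emph{The upper bound is asserted only in this range}; for smaller $t$, a term $2\log(1/\eta)$ must be added to its right-hand side.

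For the lower bound, take $w$ from Lemma~\ref{lem:hidden} with the largest $m$ such that $3^{-m-4}>2\eta$. We have $|\sum_xw(x)|\le\|K_tw\|_1\le1/8$. The function $w'=w-(\sum_xw(x))\delta_v$ has sum zero and satisfies $w'(v)\ge3/4$. Its positive and negative parts have a common mass in $[3/4,3^{m+3}]$. Normalizing them gives probability vectors $g_\pm$ with
$$
 g_+(v)-g_-(v)>2\eta,\qquad\|K_t(g_+-g_-)\|_1\le3\|K_tw\|_1 .
$$
A successful estimator distinguishes the two sample distributions, so their total variation distance is at least $1/2$. This requires at least $1/(3\|K_tw\|_1)$ samples.
\end{proof}

Next we show that Theorem~\ref{thm:l2} is sharp when $M$ is bounded.

\begin{theorem}\label{thm:lower2}
Let $G$, $R$ and $M$ be as in Theorem~\ref{thm:l2}, let $J\ge3q$ and $t\ge C\log J$. If a decoder satisfies \eqref{eq:amp} with $s=2$ for all $J$-sparse signals, then
$$
 A\ge M^{-1/2}e^{\lambda_*t}(t/\log J)^{c\log J}.
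$$
\end{theorem}

\begin{proof}
Let $n=\lfloor\log_q(J/3)\rfloor$ and $w=(P-\rho)^n\delta_v$. Then $w$ has at most $3q^n\le J$ nonzero entries, and $\|w\|_1\ge\sum_xw(x)=\lambda_*^n$. We have $K_tw=\pi_*u$, where $u=e^{t\Delta}(P-\rho)^n\delta_o$ is radial. Clearly $\|u\|_1\le2^n$, and the spectral theorem on $\TT$ gives $\|u\|_2\le e^{-\lambda_*t}(n/t)^n$.

Let $u_k$ be the restriction of $u$ to $|x|=k$. For $k\le R$ we have $\|\pi_*u_k\|_2\le\sqrt M\|u_k\|_2$. For $k>R$, at most $2Mq^{k-R}$ points of this sphere lie above any one vertex, and $\|u_k\|_2\le q^{-k/2}\|u_k\|_1$. Summing over $k$, we obtain for $t\ge Cn$
\begin{equation}\label{eq:kernel}
 \|K_tw\|_2\le\sqrt{M(R+1)}\,\|u\|_2+\sqrt{2M}\,q^{-R/2}2^n\le C\sqrt{Mt}\,e^{-\lambda_*t}(n/t)^n .
\end{equation}
The signals $\pm w$ are $J$-sparse, so the proof of Lemma~\ref{lem:nsp}(ii) gives $A\ge\|w\|_1/\|K_tw\|_2$. When $t/n$ is large we have $t\le(t/n)^n$, and it follows that $A\ge M^{-1/2}e^{\lambda_*t}(t/n)^{n/4}$.
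\end{proof}

For $n=0$ and $t\ge1$, the estimate \eqref{eq:kernel} reads
\begin{equation}\label{eq:single}
 \|K_t\delta_v\|_2\le C\sqrt{Mt}\,e^{-\lambda_*t}.
\end{equation}

On graphs that resemble Euclidean space, the loss is exponential.

\begin{proposition}\label{prop:poly}
Suppose that the valencies of $G$ differ by a factor of at most $\Lambda$. Suppose also that for some vertex $v$ and all $k$, the ball of radius $k$ about $v$ has at most $C_0(k+1)^{C_0}$ points. Then there are $J_0$ and $c>0$, depending only on $C_0$ and $\Lambda$, such that for $J\ge J_0$ and $t\ge0$, every decoder has amplification at least $ce^{t/5}$ in both $\ell^1$ and $\ell^2$.
\end{proposition}

\begin{proof}
Fix a smooth function $F:[-1,1]\to[0,1]$ that equals one on $[-1,1/2]$ and zero on $[3/4,1]$. Let $w=F(P^\top)\delta_v$. The spectral measure at $v$ has mean zero, so it gives mass at least $1/3$ to $[-1,1/2]$. Thus $w(v)\ge1/3$.

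The function $T_k(P^\top)\delta_v$ is supported in the ball of radius $k$ and has $\ell^2$-norm at most $\sqrt\Lambda$. Its $\ell^1$-norm therefore grows at most polynomially in $k$. The Chebyshev coefficients of $F$ decay faster than any power, so $\sigma_{J_0}(w)\le1/24$ for a suitable $J_0$.

Integration by parts in the variable $\arccos z$ bounds the $k$-th Chebyshev coefficient of $e^{t(z-1)}F(z)$ by $C_j(1+t)^je^{-t/4}(k+1)^{-j}$, for each $j$. Hence $\|K_tw\|_2\le\|K_tw\|_1\le Ce^{-t/5}$. Lemma~\ref{lem:nsp}(ii) completes the proof.
\end{proof}

Cycles have $p_+=1/2$ and $M\le2$, so the condition $p_+<1/2$ cannot be omitted from Theorem~\ref{thm:l1}. Two-dimensional discrete tori are branching, so the dependence on $M$ cannot be omitted either.

\section{Recovery up to the Mixing Time}\label{sec:random}

Random graphs may have short cycles, but $M(R)$ remains bounded far beyond their girth.

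\begin{lemma}\label{lem:walks}
Fix $d\ge3$ and $\gamma'\in(0,1)$, and let $q=d-1$ and $R=\lfloor(1-\gamma')\log_qN\rfloor$. Let $G$ be uniformly distributed among the simple graphs on $N$ vertices with prescribed degrees between $3$ and $d$. With probability tending to one, $M(R)$ is bounded by a constant depending only on $d$ and $\gamma'$.
\end{lemma}

\begin{proof}
We may work in the configuration model, which is simple with probability bounded below \cite{Bol}. A non-backtracking walk from a given vertex is specified by its successive choices of half-edges. There are $O(q^R)$ such sequences of length at most $R$.

Mark one or two vertices, fix a bounded number of such sequences starting from a marked vertex, and reveal the edges along them one step at a time. Call a step a \emph{collision} if it reveals a new edge that ends at a marked or previously visited vertex. Given the past, a step is a collision with probability $O(R/N)$. For fixed $j$, the probability of at least $j$ collisions is therefore $O((R^2/N)^j)$.

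Let $m=\lceil3/\gamma'\rceil$. Both $Nq^R(R^2/N)^2$ and $N^2q^{mR}(R^2/N)^m$ tend to zero. So with probability tending to one, the following statements hold for non-backtracking walks of length at most $R$.
\begin{enumerate}
\item[(a)] The subgraph traced by a single walk has at most one cycle.
\item[(b)] For any marked $x,y$, any $m$ or fewer walks from $x$ have fewer than $m$ collisions in total.
\end{enumerate}

Fix $x,y$ and $1\le k\le R$. Let $H$ be the union of the non-backtracking walks of length $k$ from $x$ to $y$. Cover $H$ by choosing such walks in turn, each containing a new edge. In each chosen walk, the last step that reveals a new edge is a collision. Otherwise it would end at a new vertex other than $y$, and the next step would reveal another edge. By (b), fewer than $m$ walks are chosen and they have fewer than $m$ collisions. So the cycle rank of $H$ is less than $m$.

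Every vertex of $H$ other than $x,y$ has degree at least two in $H$. Counting degrees shows that $H$ splits into at most $3m$ paths, possibly closed, whose interior vertices have degree two and differ from $x,y$. The trace of each of our walks is a union of these paths, so there are at most $2^{3m}$ possible traces.

By (a), each trace has at most one cycle. In such a graph, a non-backtracking walk from $x$ to $y$ that uses no edge of the cycle is unique, if it exists. Any other is determined by its length and its direction around the cycle. Thus $M(R)\le3\cdot2^{3m}$.
\end{proof}

Consequently, Theorem~\ref{thm:l1} applies with bounded $M$ to random graphs with degrees between $3$ and $d$, for $t\le(1-\gamma)\frac d{d-2}\log_qN$. For regular graphs this range is optimal. Set
$$
 \tmix1=\frac d{d-2}\log_qN,\qquad\tmix2=\frac{\log N}{2\lambda_*}.
$$
These are the continuous-time versions of the $\ell^1$ and $\ell^2$ mixing times found in \cite{LS,LP}. We call $A\max_v\|K_t\delta_v\|_s$ the \emph{relative amplification} in $\ell^s$. For $s=1$ it equals $A$.

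\begin{theorem}\label{thm:random}
Fix $d\ge3$, $\gamma\in(0,1)$ and $s\in\{1,2\}$. With probability tending to one, a uniformly random $d$-regular graph on $N$ vertices has the following properties.
\begin{enumerate}
\item[(i)] For all $1\le t\le(1-\gamma)\tmix s$ and $J\ge1$, with $L=\log(4J)$, {\rm(LP$_s$)} has amplification
$$
 \exp\bigl(Ct^{1/3}L^{2/3}\bigr)\quad\text{if }s=1,\qquad e^{\lambda_*t}(2+t/L)^{CL}\quad\text{if }s=2.
$$
If $J\ge d^5$ and $t\ge C\log J$, these bounds are optimal among all decoders up to the constant $C$ in the exponent. If $J=N^{o(1)}$, the relative amplification is at most $N^{o(1)}$.
\item[(ii)] For all $t\ge(1+\gamma)\tmix s$ and all $x,y\in V$,
$$
 \|K_t\delta_x-K_t\delta_y\|_s\le N^{-c}\|K_t\delta_x\|_s .
$$
Hence for $J\ge2$, every decoder has relative amplification at least $N^c$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Friedman's theorem \cite{Fr}: for fixed $\theta>0$, with probability tending to one, all eigenvalues of $P$ on the functions of sum zero have modulus at most $\rho\cosh\theta$. In particular, the graph is connected.

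(i) The radius in Theorem~\ref{thm:l1} or Theorem~\ref{thm:l2} is at most $(1-\gamma^2)\log_qN+1$. So $M$ is bounded, by Lemma~\ref{lem:walks} with $\gamma'=\gamma^2/2$. Optimality follows from Theorems~\ref{thm:lower1} and~\ref{thm:lower2}. For the last claim we use $t=O(\log N)$, $L=o(\log N)$ and \eqref{eq:single}.

(ii) This is the known cutoff argument \cite{LS,LP}, which we include to record the polynomial rate. Take $\theta$ small in terms of $d$ and $\gamma$. For $s=2$, the left-hand side is at most $\sqrt2\,e^{-(1-\rho\cosh\theta)t}\le N^{-1/2-c}$, whereas $\|K_t\delta_x\|_2\ge N^{-1/2}$.

For $s=1$, let $Y_t$ be the distance from the root of the continuous-time walk on $\TT$. Then $K_t=\sum_k\mathbb P(Y_t=k)\varphi_k(P)$. Let $k_0=(1+\gamma/2)\log_qN$. For $k\ge k_0$, \eqref{eq:sph} gives
$$
 \|\varphi_k(P)(\delta_x-\delta_y)\|_1\le\sqrt{2N}\,(k+1)q^{-k/2}e^{\theta k}\le N^{-c}.
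$$
The process $Y_t$ dominates the walk on $\mathbb Z$ that steps up at rate $q/d$ and down at rate $1/d$. That walk has mean $\nu t\ge(1+\gamma)\log_qN$, so Chernoff's bound gives $\mathbb P(Y_t<k_0)\le N^{-c}$. This proves the inequality. The last claim follows from Lemma~\ref{lem:nsp}(ii) with $w=\delta_x-\delta_y$.
\end{proof}

\section{Recovery for More General Signal Models}\label{sec:general}

Following \cite{BM}, we finally let each source diffuse for its own known time $t_y$. The observation is then $f=\tilde Kg+\omega$, where
$$
 \tilde Kg=\sum_{y\in V}g(y)K_{t_y}\delta_y .
$$
Let (LP$'$) be the program (LP$_1$) with $\tilde K$ in place of $K_t$, and define amplification accordingly. The guarantee in \cite{BM} requires all of the times to be small. Here they may be large and may differ widely across the graph, as long as they are close at neighboring vertices.

\begin{theorem}\label{thm:vary}
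There are $\alpha,c,C>0$, depending only on $p_\pm$, $\Lambda$ and $\gamma$, with the following property. Let $G$ be branching, let $0\le t_y\le T$ for all $y$, and assume $|t_x-t_y|\le\alpha$ for adjacent $x,y$. Let $R=\lceil(1+\gamma)\nu T\rceil$ and $M=M(R)$. If $L=\log(4JM)\le cT$, then {\rm(LP$'$)} has amplification $\exp(CT^{1/3}L^{2/3})$ in $\ell^1$.
\end{theorem}

\begin{proof}
Let $X=C_2T^{1/3}L^{2/3}$ with $C_2$ large. For small $c$, the hypothesis on $L$ ensures $X\le aT/2$. By Lemma~\ref{lem:nsp}(i), it suffices to show that $\|w\|_1=1$ and $\|\tilde Kw\|_1\le e^{-3X}$ imply $\|w\|_\infty\le1/(4J)$.

Choose $v$ with $|w(v)|=\|w\|_\infty$. Replace \eqref{eq:F} by the entire function
$$
 F_\zeta(z)=\frac{\lambda^2}{C_1M}\sum_{y\in V}w(y)e^{-\lambda(t_y-t_v)}\Psi_{\zeta,z}(y).
$$
Take $\alpha$ so small that $\alpha|\Re\lambda|\le\kappa(z)/2$ on $\Omega$. Since $|t_{\pi(x)}-t_v|\le\alpha|x|$, the new factor uses up at most half of the decay in Proposition~\ref{prop:eigen}(ii). So $|F_\zeta|\le1$ on $\Omega$ for large $C_1$.

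Applying Lemma~\ref{lem:project} at each vertex $y$ with the time $t_y$, and using $t_v\le T$, we get
$$
 |F_\zeta(z)|\le e^{T\Re\lambda}\|\tilde Kw\|_1+e^{-\gamma T\Re\lambda/3},\qquad z\in\overline D .
$$
This is \eqref{eq:Fsmall} with $T$ in place of $t$, so \eqref{eq:FGamma} follows as before. We integrate $C_1MF_\zeta(\zeta)/(1-\zeta)^2$ over $\Gamma$ and use Proposition~\ref{prop:eigen}(iii). For large $C_2$ this gives
\begin{equation}\label{eq:vary}
 \Bigl|\sum_{|x|<R}w(\pi(x))\,\bigl(e^{(t_{\pi(x)}-t_v)\Delta}\delta_o\bigr)(x)\Bigr|\le\frac1{8J}.
\end{equation}

The root contributes $w(v)$ to this sum. To bound the other terms, note that $P^n(x,o)=0$ for $n<|x|$, and that $\sum_xP^n(x,o)\le\Lambda$ by reversibility. For $k\ge1$, therefore,
$$
 \sum_{|x|=k}\bigl|\bigl(e^{(t_{\pi(x)}-t_v)\Delta}\delta_o\bigr)(x)\bigr|
 \le\Lambda e^{\alpha k}\sum_{n\ge k}\frac{(\alpha k)^n}{n!}\le\Lambda\bigl(\alpha e^{1+2\alpha}\bigr)^k .
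$$
For small $\alpha$, these bounds sum to at most $1/2$. Since $|w|$ is largest at $v$, the left-hand side of \eqref{eq:vary} is at least $|w(v)|/2$. Hence $\|w\|_\infty\le1/(4J)$.
\end{proof}

\end{document}
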